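# Finite-time feasibility for multi-agent MILPs with a fixed Slater margin: the optimal performance bound is logarithmic in the number of coupling constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study Mixed Integer Linear Programs (MILPs) in which $m$ agents share $p$ coupling constraints and communicate over a time-varying network. Known distributed schemes reach a feasible solution whose worst-case suboptimality bound grows linearly in $p$. We reduce this growth to $\ln p$ when the convexified problem has a fixed Slater margin per agent and $m$ exceeds a threshold of order $\ln p$. No uniqueness assumption is needed. For fixed $p$, the number of iterations is the consensus time of the network times a polynomial in $\log m$ and in the logarithm of a data scale. For large $p$ and $m$, the bound is optimal among all algorithms whose communication is bounded independently of the local data. At a fixed margin, even its leading constant is optimal. The effort of our algorithm grows very rapidly with $p$, and we prove that exponential growth is unavoidable for any bound below a constant times $\sqrt p$.**

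***Index Terms*—Distributed optimization, mixed integer programming, performance bounds, communication complexity**

## I. Introduction

We consider $m\ge2$ cooperating agents. Agent $i$ selects a decision $x_i$ in
$$X_i=\{x_i\in\mathbb R^{n_{c,i}}\times\mathbb Z^{n_{d,i}}:\ D_ix_i\le d_i\},$$
pays $c_i^\top x_i$, and consumes an amount $A_ix_i\in\mathbb R^p$ of shared resources. Together, the agents face the problem
$$\begin{aligned}\min_{x_1,\dots,x_m}\quad&\sum_{i=1}^mc_i^\top x_i\\ \text{subject to:}\quad&\sum_{i=1}^mA_ix_i\le b,\qquad x_i\in X_i,\ i=1,\dots,m,\end{aligned}\tag{$\mathcal P$}$$
whose optimal value is $J^\star_{\mathcal P}$. Vector inequalities are component-wise.

The influence of a single agent is bounded by a positive vector $r\in\mathbb R^p$ and a scalar $\gamma>0$:
$$A_i(x-x')\le r,\qquad c_i^\top(x-x')\le\gamma\qquad\text{for all }i\text{ and all }x,x'\in X_i.\tag{1}$$
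We say that $\mathcal P$ has *margin* $\theta$ if
$$\sum_{i=1}^mA_i\hat x_i\le b-m\theta r\qquad\text{for some }\hat x_i\in\operatorname{conv}(X_i).\tag{2}$$

Falsone, Margellos and Prandini [1], building on [2], [3], combine dual decomposition, consensus and an adaptive tightening of $b$. Under uniqueness and Slater assumptions on the tightened problem, they prove that the iterates become feasible, and they bound the suboptimality. Their bound depends on the decisions visited during the run. With the rows scaled so that $r=\mathbf 1$, its worst-case value is at least
$$p\,(1+1/\theta)\,\gamma.\tag{3}$$
A bound on the number of iterations is left open there.

Other tightening rules were later proposed in [4], [5], and constructive Shapley–Folkman methods in [6], [7]. The worst-case guarantees in [4], [6], [7] remain linear in $p$. The rounding theorem of [8] has an error of order $\sqrt p$ instead. No analysis that compares the cost with that of the convexified problem can go further, because the duality gap can be of order $\gamma\sqrt p/\theta$ (Theorem 4). Exact methods exist, but they exchange messages that grow with the total number of variables [9], or address pure integer problems with bounded integer matrices [10].

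In this paper we go below the duality gap. For $\theta\le1/2$ and $m$ above a threshold of order $\theta^{-2}\ln(2p)$, the agents compute an exactly feasible solution with suboptimality at most
$$\big(\theta^{-2}\ln(3p^2)+2\big)\gamma .$$
The reason is that changing the decisions of this many agents in an optimal solution frees an amount $r$ of all resources at once. A tightening by $r$, in place of $pr$, is therefore cheap, and we show that it also suffices. For large $p$ and $m$, we determine the best possible bound up to an absolute constant for every $\theta\le 1/2$, and asymptotically exactly for fixed $\theta$. The algorithm scales well with $m$ but, unlike that of [1], not with $p$.

Section II presents the algorithm and the results, and Section III contains the proofs. Section IV evaluates the bound for a vehicle charging problem, and Section V concludes.

## II. Proposed approach

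The agents interact only through *summations*. In a summation each agent supplies an integer vector, and all agents learn the exact total by average consensus (Proposition 2). Computations on totals are deterministic and are replicated by every agent, so there is no central unit.

We first discretize consumption and cost. Let $\bar p=p+1$ and $L=6m$, and let $o_i$ be the component-wise minimum of $A_ix$ over $X_i$. Define $u_i(x)\in[0,1]^{\bar p}$ by
$$[u_i(x)]_0=\frac{c_i^\top x-\min_{x'\in X_i}c_i^\top x'}{\gamma},\qquad [u_i(x)]_j=\frac{[A_ix-o_i]_j}{r_j},\quad j=1,\dots,p,$$
and set
$$Z_i=\{z\in\{0,\dots,L\}^{\bar p}:\ Lu_i(x)\le z\text{ for some }x\in X_i\},$$
$$\hat b_j=\lfloor Lb_j/r_j\rfloor-\sum_{i=1}^m\lceil L[o_i]_j/r_j\rceil,\qquad j=1,\dots,p.\tag{4}$$

Next, let $g=8\bar p(\bar p+1)$, and split $\{0,\dots,L\}$ into $g$ possibly empty intervals of diameter at most $\delta=L/g$. Products of these intervals are called *cells*. The *type* of agent $i$ is the set of cells that meet $Z_i$. A *label* is a pair (type, cell).

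For $z\in Z_i$, let $w_i(z)$ consist of the unit vector of the label (type of $i$, cell of $z$), followed by $z$ itself. The dimension $M=g^{\bar p}2^{g^{\bar p}}+\bar p$ of this vector depends only on $p$. We write points of
$$W=\sum_{i=1}^m\operatorname{conv}\big(w_i(Z_i)\big)\subseteq[0,mL]^M$$
as $(n,s)$, where $n$ contains the label counts and $s\in\mathbb R^{\bar p}$. Algorithm 1 solves
$$\min\big\{s_0:\ (n,s)\in W\cap\mathbb Z^M,\ \ s_j\le\hat b_j-L/2,\ j=1,\dots,p\big\}\tag{5}$$
and rounds its solution.

**Algorithm 1** Distributed solution of $\mathcal P$, as run by agent $i$

1. Compute $o_i$ and the type of $i$. Obtain $\hat b$ by a summation.
2. Solve (5) by Lemma 2 below and bisection on $s_0$, and stop if (5) is infeasible. Whenever a maximizer of $\pi^\top w$ over $W$ is requested, compute and store a maximizer $z$ of $\pi^\top w_i(z)$ over $Z_i$, and sum the vectors $w_i(z)$.
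3. Write the solution $(n,s)$ as a convex combination of at most $M+1$ totals from step 2. Let $z_i^h$ be the stored point that contributed to the $h$-th of them.
4. Set $w^{\rm rem}=(n,s)$, and declare the block $\{1,\dots,m\}$ open.
5. **Repeat** steps 6–8 $\lceil\log_2m\rceil$ times:
6. $\quad$ Halve every open block that is not a singleton. Obtain $w_B^h=\sum_{i\in B}w_i(z_i^h)$ for all open blocks $B$ and all $h$.
7. $\quad$ Find a basic solution $y\ge0$ of $\sum_{B,h}y_B^hw_B^h=w^{\rm rem}$ and $\sum_hy_B^h=1$ for all open $B$.
8. $\quad$ Whenever $y_B^h=1$, close $B$, set $z_i=z_i^h$ if $i\in B$, and subtract $w_B^h$ from $w^{\rm rem}$.
9. If $\{i\}$ is open, publish a list $Y_i$ containing the points $z_i^h$ and one point of $Z_i$ in each cell of the type of $i$.
10. Choose $z_i\in Y_i$ for the open agents so that their sum is closest, in $\|\cdot\|_\infty$, to the last $\bar p$ components of $w^{\rm rem}$.
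11. **Return** $x_i\in X_i$ such that $Lu_i(x_i)\le z_i$.

Ties are broken deterministically. The maximization in step 2 requires one local MILP per cell, with $\bar p$ extra integer variables. The lists in step 9 are sent through a summation with separate entries for each open agent.

Grouping into types while keeping a bounded number of integer variables is a technique from approximation schemes for scheduling, see e.g. [11]. Steps 5–8 adapt the fast Carathéodory method of [12]. The analysis of step 10 adapts the patching of matchings in [13].

Each agent knows its own index, $m$, $b$, $r$, $\gamma$, an integer $\omega\ge1$ such that $|o_i|\le\omega r$ for all $i$, and the consensus time $\tau$ defined below. The values $r$, $\gamma$ and $\omega$ can be obtained beforehand by max-consensus. The indices serve to break the symmetry between identical agents.

### *A. Statement of the main results*

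The first three assumptions are taken from [1].

**Assumption 1** (Boundedness)**.** *Every $X_i$ is non-empty and bounded.* □

At iteration $k$, agent $i$ gives weight $a^i_j(k)$ to the value received from agent $j$. The weight is zero if there is no link.

**Assumption 2** (Weights)**.** *The matrices $[a^i_j(k)]$ are doubly stochastic. Their diagonal entries and their nonzero entries are at least some $l>0$.* □

**Assumption 3** (Connectivity)**.** *The links that are active infinitely often form a strongly connected graph, and each of them is active in every window of $T$ iterations.* □

Let $\tau$ be an integer such that any $\tau$ consecutive averaging steps at least halve the Euclidean distance of a vector from its average. Under Assumptions 2 and 3 one can always take $\tau=O(m^2T/l)$ [14].

For $\theta\in(0,1)$, define
$$I(\theta)=-\tfrac12\ln(1-\theta^2),\qquad \nu(p,\theta)=\begin{cases}\theta^{-2}\ln(ep\theta^2),&p\theta^2\ge1,\\ \sqrt p/\theta,&p\theta^2<1,\end{cases}$$
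$$N_1=\Big\lfloor\frac{\ln p+\operatorname{artanh}\theta}{I(\theta)}\Big\rfloor+1,\qquad N=\min\{N_1,\ C_0\,\nu(p,\theta)\},\tag{6}$$
where $C_0$ is an absolute constant fixed in Section III. For $\theta\le1/2$ we have $N_1\le\theta^{-2}\ln(3p^2)+1$.

**Assumption 4** (Slater)**.** *Condition (2) holds for some $\theta\in(0,1/2]$, and $m\ge2N$.* □

This assumption concerns the untightened problem. The agents need to know neither $\theta$ nor $\hat x_i$.

**Proposition 1** (Sparse release of resources)**.** *Under Assumptions 1 and 4, $\mathcal P$ is feasible. Moreover, in any feasible solution one can change the decisions of at most $N$ agents, within their sets $X_i$, so that $\sum_iA_ix_i\le b-r$.* □

**Theorem 1** (Finite-time feasibility)**.** *Under Assumptions 1–4, Algorithm 1 returns a feasible solution of $\mathcal P$ within*
$$K=\tau\,P_p\big(\log_2(m\omega)\big)$$
*iterations, where the polynomial $P_p$ depends only on $p$. Every message is one number of $O(\log(m\omega\tau))$ bits, and every agent solves at most $P_p(\log_2(m\omega))$ local MILPs.* □

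**Theorem 2** (Performance guarantees)**.** *Under Assumptions 1–4, the returned solution satisfies*
$$\sum_{i=1}^mc_i^\top x_i-J^\star_{\mathcal P}\le(N+1)\,\gamma.\tag{7}$$
□

To state the converse results, let $\mathcal C(m,p,\theta)$ be the class of instances that satisfy Assumption 1, (1) and (2) with $r=\mathbf 1$, $\gamma=1$ and $\omega=1$. We allow any network, shared randomness and unlimited local computation. Initially, only agent $i$ knows $(X_i,c_i,A_i)$.

An algorithm *guarantees* $\Gamma$ if, on every instance in the class and with probability at least $2/3$, it returns a feasible solution of cost at most $J^\star_{\mathcal P}+\Gamma$. Its *budget* is the worst-case total number of transmitted bits over the class, where a silent link is charged one bit per iteration. For $m\ge2N$, Algorithm 1 has a finite budget and guarantees $N+1$.

**Theorem 3** (Optimality)**.** *There are absolute constants $c,p_0>0$ with the following property. Let $\theta\in(0,1/2]$, and let either*

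*(a) $\Gamma=(1-\eta)\ln p/I(\theta)$, where $\eta\in(0,1)$ and $p$ is large enough in terms of $\eta$ and $\theta$, or*

*(b) $\Gamma=c\,\nu(p,\theta)$, where $p\ge p_0$.*

*Then, for all sufficiently large $m$, no algorithm with a finite budget guarantees $\Gamma$ on $\mathcal C(m,p,\theta)$. Unless $\mathrm P=\mathrm{NP}$, no deterministic centralized polynomial-time algorithm guarantees $\Gamma$ for all large $m$ either, even if every agent has a single binary variable.* □

**Theorem 4** (Necessary effort)**.** *Let $p\ge2$, $\theta\in(0,1/2]$ and $m\ge\max\{3p,2N\}$. Every algorithm that guarantees some $\Gamma<\sqrt p/(32\theta)$ on $\mathcal C(m,p,\theta)$ has budget $\Omega(e^{p/32})$. The class also contains instances with duality gap at least $\sqrt p/(32\theta)$.* □

The communication bounds in Theorems 3 and 4 use the fact that the class does not restrict the number of local variables.

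## III. Proof of the main results

We use four known results. Let $\phi(t)=\sqrt{t\ln(e\bar p/t)}$ for $0<t\le\bar p$, and $\phi(t)=\sqrt{\bar p}$ for $t\ge\bar p$. The function $\phi^2$ is concave and non-decreasing, so $\phi(at)\le\sqrt a\,\phi(t)$ for $a\ge1$.

**Lemma 1** (Spencer [15])**.** *There is an absolute constant $C_S$ such that any family of at most $t$ vectors in $[-1,1]^{\bar p}$ has a signed sum of infinity norm at most $C_S\phi(t)$.* □

**Lemma 2** (Lenstra's theorem in oracle form [16, Sections 6.4 and 6.7])**.** *Fix $M$, and let $U\ge2$ be a given integer. Let $W\subseteq[0,U]^M$ be a non-empty polytope with integer vertices, accessed through an oracle that returns an integer maximizer of any rational linear function. Given a box in $[0,U]^M$ with integer bounds, a deterministic procedure finds an integer point of $W$ in the box or reports that none exists. Its running time, including the number of oracle calls, is polynomial in $\log U$.* □

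**Lemma 3** (Stromquist and Woodall [17])**.** *Given $t$ non-atomic probability measures on an interval and $\alpha\in[0,1]$, some union of at most $t$ intervals has measure $\alpha$ under each of them.* □

**Lemma 4** (Kalyanasundaram and Schnitger [18])**.** *Two parties holding non-empty sets $S,S'\subseteq\{1,\dots,U\}$, $U\ge 2$, need $\Omega(U)$ bits in the worst case to decide, with error probability at most $1/3$, whether the sets intersect.* □

The first part of the next proof follows the sampling argument for sparse strategies in games [19], [20]. The second uses the halving argument of [21], which was applied to sparse convex combinations in [22].

*Proof of Proposition 1.* Scale the rows so that $r=\mathbf 1$. Let $\xi_i$ be independent, finitely supported random points of $X_i$ with means $\hat x_i$.

*Case $N=N_1$.* Put $t=\operatorname{artanh}\theta\ge\theta$ and $I=I(\theta)\le\theta^2$, so that $NI>\ln p+t$. By Hoeffding's inequality, $(\xi_1,\dots,\xi_m)$ violates a given row with probability at most $e^{-2m\theta^2}\le e^{-NI}<1/p$. Hence $\mathcal P$ is feasible.

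Let $x^\circ$ be feasible. Draw a uniformly random set $S$ of $N$ agents, independently of the $\xi_i$, and replace $x_i^\circ$ by $\xi_i$ for $i\in S$. Fix a row $j$ with slack $\sigma\ge0$ at $x^\circ$, and let $v_i=[A_i(\xi_i-x_i^\circ)]_j\in[-1,1]$. By (2),
$$\frac1m\sum_i\mathbb Ev_i\le-\theta+\frac\sigma m .$$
Convexity gives $e^{tv}\le(1+\theta v)\cosh t$ on $[-1,1]$, and we have $(1-\theta^2)\cosh t=e^{-I}$. Maclaurin's inequality for elementary symmetric means then yields
$$\mathbb E\,e^{t\sum_{i\in S}v_i}\le\Big(\frac1m\sum_i\mathbb Ee^{tv_i}\Big)^N\le e^{-NI}\Big(1+\frac{\theta\sigma}{m(1-\theta^2)}\Big)^N\le e^{-NI+t\sigma}.$$
The last step uses $N\le m/2\le m(1-\theta^2)$. By Markov's inequality, $\sum_{i\in S}v_i>\sigma-1$ has probability at most $e^{t-NI}<1/p$. Some outcome therefore leaves a slack of at least one in every row.

*Case $N=C_0\nu$, where $\nu=\nu(p,\theta)$.* We have $\theta\nu\ge1$ and $\phi(\nu)\le\sqrt2\,\theta\nu$. If $p\theta^2<1$, the latter follows from $\phi\le\sqrt{2p}$. Otherwise $\theta^{-2}\le\min\{\nu,\bar p\}$, and concavity gives
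$$\phi^2(\nu)/\nu\le\theta^2\phi^2(\theta^{-2})=\ln(e\bar p\theta^2)\le2\theta^2\nu .$$
Fix $a\ge1$ with $4C_S\sqrt{2a}+2\le a$, and set $C_0=2a$. Since $\phi(t)/t$ is non-increasing,
$$4C_S\phi(\kappa)+2\le\kappa\theta\qquad\text{for all }\kappa\ge a\nu=N/2.\tag{8}$$

Take any $x^\circ\in\prod_iX_i$ and any $\kappa\in[N/2,m]$. Let $v_i(x)\in\mathbb R^{\bar p}$ consist of the indicator of $x\ne x_i^\circ$, in position $0$, followed by $A_i(x-x_i^\circ)$. Let agent $i$ play $\xi_i$ with probability $\kappa/m$ and $x_i^\circ$ otherwise. Denote the resulting expectation of $\sum_iv_i$ by $\mu$, so that $[\mu]_0\le\kappa$.

Approximate each agent's distribution by the uniform distribution on a list of $2^h$ points, with repetitions allowed. Let $\mu_h$ be the sum over $i$ of the list averages of $v_i$. For $h$ large enough we can ensure $\|\mu_h-\mu\|_\infty\le1$.

Suppose that $[\mu_h]_0\le2\kappa$, and pair up the entries within each list. In at most $2^{h+1}\kappa$ pairs the two values of $v_i$ differ, and each difference lies in $[-1,1]^{\bar p}$. Keeping one entry of each pair according to the signs from Lemma 1 gives lists of length $2^{h-1}$ with
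$$\|\mu_{h-1}-\mu_h\|_\infty\le2^{-h}C_S\phi(2^{h+1}\kappa)\le2^{(1-h)/2}C_S\phi(\kappa).$$
These bounds add up, over $h\ge1$, to less than $4C_S\phi(\kappa)$. By (8) and induction, all the $\mu_h$ stay within $\kappa\theta-1$ of $\mu$. In particular, $[\mu_h]_0\le2\kappa$ holds at every stage.

We end with one point $x_i$ per agent. At most $2\kappa$ of these points differ from $x_i^\circ$, and
$$\sum_iA_ix_i\le\Big(1-\frac\kappa m\Big)\sum_iA_ix_i^\circ+\frac\kappa m\,b-\mathbf 1 .$$
The choice $\kappa=m$ shows that $\mathcal P$ is feasible. The choice $\kappa=N/2$, with $x^\circ$ feasible, proves the second claim. □

**Proposition 2** (Exact summation)**.** *Under Assumptions 2 and 3, the agents can sum integers of magnitude at most $U\ge1$ in $k_0=\tau\lceil\log_2(8m^{3/2}U)\rceil$ iterations, using messages of $O(\log(mU\tau))$ bits.*

*Proof.* After $k_0$ exact averaging steps, every value is within $1/(8m)$ of the average. Round all transmitted values to multiples of $1/(8mk_0)$. Stochastic matrices do not increase the infinity norm, so this adds an error of at most $1/(8m)$. Each agent multiplies its value by $m$ and rounds to the nearest integer. □

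**Proposition 3** (Rounding with integer label counts)**.** *Let $F$ be a set of agents. For $i\in F$, let $Y_i\subseteq Z_i$ meet every cell in the type of $i$. If $(n,s)\in\sum_{i\in F}\operatorname{conv}(w_i(Y_i))$ and $n$ is integer, then there are $z_i\in Y_i$ with $\|\sum_{i\in F}z_i-s\|_\infty\le L/2$.*

*Proof.* Call $(z_i)\in\prod_{i\in F}Y_i$ *admissible* if its label counts equal $n$, and let $Q$ be the set of sums of admissible choices. The convex weights that represent $(n,s)$ solve a transportation problem between agents and labels with integer marginals. Its constraint matrix is totally unimodular, so $s\in\operatorname{conv}(Q)$.

We claim that, for $q,q'\in Q$ and $\alpha\in[0,1]$, some point of $Q$ is within $4(\bar p+1)\delta$ of $q+\alpha(q'-q)$. By Carathéodory's theorem, $\bar p$ successive applications of the claim give a point of $Q$ within $4\bar p(\bar p+1)\delta=L/2$ of $s$.

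To prove the claim, let $z,z'$ be admissible with sums $q,q'$. Let $e(\cdot)\in[0,\delta]^{\bar p}$ denote the offset of a point from the lowest corner of its cell. All admissible choices have the same sum of corners. Hence $q'-q=\sum_i\Delta_i$, where $\Delta_i=e(z_i')-e(z_i)\in[-\delta,\delta]^{\bar p}$.

Represent agent $i$ by an arc from its label under $z$ to its label under $z'$. In-degrees equal out-degrees, so the arcs split into directed cycles, possibly loops. All agents on a cycle have the same type. List the agents cycle by cycle, each cycle in its own order, and view $\Delta$ as a step function on $[0,|F|]$.

Apply Lemma 3 to the normalized measures with densities $1$ and $2\delta+[\Delta]_j$, $j=0,\dots,p$. This gives at most $\bar p+1$ disjoint intervals over which $\Delta$ integrates to $\alpha(q'-q)$. Discard the incomplete unit segments at their ends, which changes the integral by at most $2(\bar p+1)\delta$. The agents that remain form whole cycles and at most $2(\bar p+1)$ paths.

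Switch these agents from $z_i$ to $z_i'$, except for the last agent of each path. That agent takes a point of its list in the cell vacated by the first agent of the path. Such a point exists because the two agents have the same type. The labels are merely permuted along each cycle and each path, so the result is admissible. Each exception changes the sum of offsets by at most $\delta$. The total error is at most $4(\bar p+1)\delta$, as claimed. □

**Proposition 4** (Output of Algorithm 1)**.** *Let Assumptions 1–3 hold, and let $x_i'\in X_i$ satisfy $\sum_iA_ix_i'\le b-r$. Then Algorithm 1 returns a feasible solution of $\mathcal P$ with cost at most $\sum_ic_i^\top x_i'+\gamma$.*

*Proof.* The points $z_i'=\lceil Lu_i(x_i')\rceil$ belong to $Z_i$. By (4),
$$\sum_i[z_i']_j\le\hat b_j-L+2m+1\le\hat b_j-L/2,\qquad j=1,\dots,p.$$
Thus (5) is feasible, and its solution satisfies
$$s_0\le L\sum_i[u_i(x_i')]_0+m.\tag{9}$$

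To justify step 3, consider the run of the procedure of Lemma 2 that returned $(n,s)$. We may assume that it calls the oracle at least once. Let $W'\subseteq W$ be the convex hull of the answers it received. This polytope has integer vertices, and the same answers are valid for it. The procedure is deterministic, so it would return the same point on $W'$. Its correctness implies $(n,s)\in W'$, and Carathéodory's theorem gives the required combination.

The system in step 7 is always feasible, because the two halves of a block can inherit its weights. The number of positive entries of a basic solution is at most $M$ plus the number of open blocks. Hence at most $M$ blocks stay open after step 8. After the last repetition they are singletons.

The vector $w^{\rm rem}$ is integer and lies in the sum of the sets $\operatorname{conv}(w_i(Y_i))$ over the open agents. Proposition 3 therefore gives $\|\sum_{i=1}^mz_i-s\|_\infty\le L/2$ after step 10.

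It follows that $L\sum_i[u_i(x_i)]_j\le\hat b_j$ for $j\ge1$, which implies $\sum_iA_ix_i\le b$ by (4). Finally, (9) shows that the cost exceeds that of $x'$ by at most $(m/L+1/2)\gamma\le\gamma$. □

*Proof of Theorems 1 and 2.* By Proposition 1 and compactness, $\mathcal P$ has an optimal solution. Applying Proposition 1 to it gives a point $x'$ with $\sum_iA_ix_i'\le b-r$ and cost at most $J^\star_{\mathcal P}+N\gamma$. Proposition 4 then yields feasibility and (7).

For fixed $p$, step 2 makes a number of oracle calls that is polynomial in $\log m$, by Lemma 2 with $U=mL$. The other steps use $O(\log m)$ summations. The length of each summed vector is bounded by a function of $p$, and its entries have magnitude at most $\omega L$. Summing one entry at a time by Proposition 2 g-+ives the bounds on $K$ and on the message length. Each oracle call needs at most $g^{\bar p}$ local MILPs, and the number of other local MILPs depends only on $p$. □

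**Remark 1.** Feasibility only requires the hypothesis of Proposition 4. For $p\ge2$, this holds whenever the convexified problem is feasible with the worst-case tightening $pr$ of [1]. Indeed, a basic solution in the vertex weights uses $t_i$ vertices of $\operatorname{conv}(X_i)$, with $\sum_i(t_i-1)\le p$. Moving each agent to its heaviest vertex adds at most $\sum_i(1-1/t_i)r\le pr/2\le(p-1)r$ to the consumption. □

We now turn to the converse results. The next proposition is a quantitative version of the fact that random games have no very sparse good strategies [19], [23].

**Proposition 5** (Sign matrices)**.** *Let $\beta\in(0,1)$ and $t=\operatorname{artanh}\beta$. Let $1\le\kappa\le n$ and $q$ be integers with $q\ge16n\,e^{\kappa I(\beta)+t\sqrt{2\kappa}}$. Then there is $V\in\{-1,1\}^{q\times n}$ such that*

*(i) every row has average at most $-\beta'$, where $\beta'=\beta(1-\kappa/n)-\sqrt{8/n}$;*

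*(ii) $Vy$ has a non-negative entry for every $y\in\mathbb Z^n_{\ge0}$ with $\|y\|_1\le\kappa$.*

*Proof.* Draw the entries independently with mean $-\beta$. Fix $y$ and a set $S$ of $\kappa$ columns that contains its support. Let $E$ be the event that a row $\sigma$ satisfies $y^\top\sigma\ge0$ and $|\sum_{j\in S}\sigma_j|\le\sqrt{2\kappa}$.

For unbiased signs, Chebyshev's inequality and symmetry give $\Pr(E)\ge1/4$. On $E$, the likelihood ratio of the biased signs in $S$ is
$$\prod_{j\in S}(1-\beta\sigma_j)=e^{-\kappa I(\beta)-t\sum_{j\in S}\sigma_j}\ge e^{-\kappa I(\beta)-t\sqrt{2\kappa}}.$$
Independently, the other entries sum to at most $-\beta(n-\kappa)+\sqrt{2n}$ with probability at least $1/2$, again by Chebyshev's inequality. Hence each row satisfies both $y^\top\sigma\ge0$ and the bound in (i) with probability at least $2n/q$.

There are $\binom{n+\kappa}{\kappa}\le4^n$ vectors $y$, and $4^ne^{-2n}<1$. Some outcome therefore contains such a row for every $y$. In that outcome, replace every row that violates (i) by $-\mathbf 1^\top$. □

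*Proof of Theorem 3.* Let $q=\lfloor(p-1)/2\rfloor$. Suppose that $V$ is as in Proposition 5, and that an integer $h\ge0$ satisfies
$$\theta<\beta'/(1+2h).\tag{10}$$
We first show that $\kappa(1+h)$ cannot be guaranteed.

The instance has two groups of $q$ rows and, if $h\ge1$, one last row. It is padded to $p$ rows with copies of the first row, and $b=0$. A *helper* is an agent with one binary variable of unit cost. A *team* consists of:

- $n$ large helpers, with columns $(V_j,V_j,1)$, where $V_j$ is the $j$-th column of $V$;
- $2hn$ small helpers, with column $(0,0,-1/h)$.

The last coordinate is omitted if $h=0$.

Let $f=(\mathbf 1,-\mathbf 1,0)$, and let $S,S'\subseteq\{1,\dots,U\}$ be non-empty. Agent 1 chooses $\sigma\in S$ and consumes $(\sigma/U)f$. Agent 2 chooses $\sigma'\in S'$ and consumes $-(\sigma'/U)f$. Both have zero cost, and each uses one binary variable per option. The other agents form as many teams as possible, and those left over have zero data.

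With all helpers active, every row is at most
$$1-\beta'n\Big\lfloor\frac{m-2}{n(1+2h)}\Big\rfloor.$$
By (10), this is at most $-m\theta$ once $m$ exceeds a threshold that does not depend on $U$. The instance then belongs to $\mathcal C(m,p,\theta)$.

Consider a feasible solution with $\sigma\ne\sigma'$, and let $y_j$ count the active large helpers with column $V_j$. One of the two groups of rows forces $Vy<0$, so $\|y\|_1>\kappa$. If $h\ge1$, the last row forces at least $h\|y\|_1$ small helpers to be active. The cost therefore exceeds $\kappa(1+h)$.

If $S$ and $S'$ intersect, then $J^\star_{\mathcal P}=0$. An algorithm that guarantees $\kappa(1+h)$ must then return $\sigma=\sigma'$ with probability at least $2/3$. Let one party simulate agent 2 and another party simulate all other agents. By comparing $\sigma$ and $\sigma'$, they decide whether the sets intersect, using the budget plus $O(\log U)$ bits. For large $U$ this contradicts Lemma 4.

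For the hardness claim, take an instance $\alpha_1,\dots,\alpha_U$ of the NP-complete partition problem. Replace agents 1 and 2 by $U$ binary agents with zero cost and columns $(\alpha_i/\sum_j\alpha_j)f$, and set $b=f/2$. With these variables at $1/2$ and all helpers active, (2) holds for a suitable $m=O(U)$. By the argument above, the optimal value is zero if a partition exists, and every feasible solution costs more than $\kappa(1+h)$ otherwise.

It remains to choose the parameters.

*(a)* Take $h=0$, and take $\beta\in(\theta,1)$ so close to $\theta$ that $(1-\eta/2)/I(\beta)>(1-\eta)/I(\theta)$. Let
$$\kappa=\lfloor(1-\eta/2)\ln p/I(\beta)\rfloor,\qquad n=\kappa^2.$$
As $p\to\infty$, the number of rows required by Proposition 5 is $p^{1-\eta/2+o(1)}$, and $\beta'\to\beta$. So for large $p$ the matrix exists, (10) holds, and $\kappa\ge\Gamma$.

*(b)* First let $\theta\le1/12$. Set
$$\beta=\max\Big\{6\theta,\sqrt{6000e^3/q}\Big\},\qquad \lambda=\tfrac13\ln\frac{q\beta^2}{6000}\ge1,$$
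$$\kappa=\lfloor\lambda/\beta^2\rfloor,\qquad n=\lceil128\lambda/\beta^2\rceil,\qquad h=\lfloor\beta/(6\theta)\rfloor\ge1.$$
For $p_0$ large enough we have $\beta\le1/2$, so $I(\beta)\le\beta^2$ and $t\le4\beta/3$. Then
$$\kappa I(\beta)+t\sqrt{2\kappa}\le\lambda+2\sqrt\lambda\le2\lambda+1,$$
and the required number of rows is at most $16\cdot129\,e^{3\lambda+1}/\beta^2\le q$. Also $\beta'>\beta/2$ and $1+2h\le\beta/(2\theta)$, which gives (10). Finally,
$$\kappa(1+h)\ge\frac{\lambda}{12\beta\theta}.$$

If $\beta=6\theta$, then $p\theta^2\ge1$ and $\lambda$ is at least a constant times $\ln(ep\theta^2)$. Otherwise $\lambda=1$ and $\beta=O(p^{-1/2})$, while $\nu\le2\sqrt p/\theta$ always holds. In both cases $\kappa(1+h)\ge c\nu$.

If $\theta>1/12$, then $\nu=O(\ln p)$ and $\mathcal C(m,p,1/2)\subseteq\mathcal C(m,p,\theta)$. The claim follows from part (a) with margin $1/2$ and $\eta=1/2$. □

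Hadamard matrices are the standard source of $\sqrt p$ lower bounds for rounding [15], [24]. We combine them with an error-correcting code.

*Proof of Theorem 4.* Let $q>p/4$ be the largest power of two with $2q\le p$. Let $H$ be a $q\times q$ Hadamard matrix, so that $\|Hv\|_\infty\ge\|v\|_2\ge\|v\|_1/\sqrt q$. Greedy selection and Hoeffding's inequality give a code in $\{0,1\}^q$ with at least $e^{q/8}$ words at pairwise distance at least $q/4$. Let $S,S'$ be non-empty subsets of the code.

There are $3q$ agents with zero cost. The first $q$ each choose a word of $S$, the next $q$ each choose a word of $S'$, and the last $q$ each choose one coordinate of $v\in\{0,1\}^q$. Let $\bar\sigma$ and $\bar\sigma'$ be the averages of the words chosen by the first two groups. The remaining agents are helpers. If $y$ of them are active, the coupling constraints, padded with copies, are
$$\pm H\big(\tfrac12\bar\sigma+\tfrac12\bar\sigma'-v\big)-2\theta y\mathbf 1\le0.$$
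These data satisfy (1) with $r=\mathbf 1$ and $\gamma=1$, and one can take $\omega=1$.

In the convexified problem one can set $v=(\bar\sigma+\bar\sigma')/2$, so its optimal value is zero. Activating all $m-3q\ge m/2$ helpers at this point proves (2). By Proposition 1, the instance is feasible.

If $S$ and $S'$ intersect, then $J^\star_{\mathcal P}=0$. Suppose they do not. Let $\sigma,\sigma'$ be the words of uniformly random agents in the first two groups. For binary $v$, the $\ell_1$ distance to $v$ is affine on $[0,1]^q$, so
$$\big\|\tfrac12\bar\sigma+\tfrac12\bar\sigma'-v\big\|_1=\tfrac12\mathbb E\big(\|\sigma-v\|_1+\|\sigma'-v\|_1\big)\ge q/8.$$
Feasibility then requires $2\theta y\ge\sqrt q/8$, and hence a cost $y\ge\sqrt p/(32\theta)$. This proves the claim on the duality gap.

It also shows that the returned cost reveals whether $S$ and $S'$ intersect. Let one party simulate the second group and another party simulate all other agents. Lemma 4 gives a budget of $\Omega(e^{q/8})$, and $q/8>p/32$. □

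**Remark 2.** The dimension $M$ is doubly exponential in $p\ln p$, so the constants in Theorem 1 are enormous. Alternatively, the agents can publish the sets $Z_i$ and minimize $\sum_i[z_i]_0$ subject to $\sum_i[z_i]_j\le\hat b_j$ by dynamic programming over partial sums. By the proof of Proposition 4, this also attains (7). On a complete graph with $\omega=1$ it uses $m^{O(p)}$ bits, which matches the exponent in Theorem 4 up to a factor of order $\ln m$. □

## IV. Application: Plug-in Electric Vehicles Optimal Charging

We evaluate (7) for a vehicle-to-grid model of the kind considered in [1], [2]. In each time slot, a vehicle charges, discharges or stays idle, at a rate of at most $\bar P$. The net power of the fleet must lie in $[-0.9m\bar P,\,0.9m\bar P]$. There are two coupling constraints per slot, and $r=2\bar P\mathbf 1$.

Suppose that each vehicle needs to charge in at most 30% of the slots, and that any choice of those slots meets its local constraints. Averaging over these choices gives a load in $[0,0.3m\bar P]$ in every slot. Hence (2) holds with $\theta=0.3$, and for $m\ge2N_1$ we obtain the following bounds.

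| Slots | $p$ | Bound (3) | Bound (7), at most |
|---|---|---|---|
| 24 | 48 | $208\gamma$ | $90\gamma$ |
| 96 | 192 | $832\gamma$ | $120\gamma$ |
| 480 | 960 | $4160\gamma$ | $154\gamma$ |

These are worst-case guarantees, not simulation results. The adaptive bound of [1] can be smaller than (3) on a particular run, and Algorithm 1 is not practical at these values of $p$. Proposition 1 applies to any solver: reserving the power range of one vehicle in every slot raises the optimal cost by less than the amount in the last column.

## V. Concluding remarks

We have identified the best worst-case performance guarantee for exactly feasible distributed solutions of multi-agent MILPs, among algorithms with a finite communication budget. For a fixed margin $\theta\le1/2$ and sufficiently many agents, it is
$$(1+o(1))\,\frac{2\ln p}{-\ln(1-\theta^2)}\,\gamma\qquad\text{as }p\to\infty .$$
For all margins $\theta\le1/2$, all $p\ge p_0$ and sufficiently many agents, it is of order $\nu(p,\theta)\gamma$. The guarantee is attained over time-varying networks within a number of iterations known in advance, and without uniqueness assumptions.

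The dependence of the effort on $p$ is not settled. It remains open whether (7) can be attained with communication per link that is both singly exponential in $p$ and, apart from the consensus time, polylogarithmic in $m$.
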